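\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern,geometry,mathtools,amsthm,amssymb,hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\Pb}{\mathbf{P}}
\newcommand{\Eb}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}

\title{The Bahadur lower bound for moderate deviation probabilities:\\ a counterexample and a short proof of the corrected theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ermakov stated that finite Fisher information implies a Bahadur lower bound for the moderate deviation probabilities of every $u_n$-consistent estimator. In this generality the statement is false. We prove the bound by H\"older's inequality under one further condition, and show that for continuous experiments the statement holds only under this condition. The same proof needs nothing beyond finite Fisher information if consistency is quantified, and the required rate is sharp.
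\end{abstract}

\section{Introduction}

We observe a sample $X_1,\ldots,X_n$ from a probability measure $\Pb_\theta$ on $(S,\mathcal B)$, where the unknown $\theta$ ranges over an open set $\Theta\subset\R^d$. We ask how small the probability can be that an estimator misses a given value $\theta_0$ by $u_n$, when $u_n\to0$ and $nu_n^2\to\infty$.

Bounds of this kind are either minimax or pointwise. Minimax bounds for moderate deviations, modelled on the H\'ajek--Le Cam theorem \cite{ha}, are studied in \cite{ra,er03,er12}. The pointwise bound for deviations of fixed size is due to Bahadur \cite{ba}. It involves the Kullback--Leibler information, and regularity conditions are imposed to pass to the Fisher information \cite{fu,ih}. For moderate deviations of estimators see also \cite{ka,er26}.

The main result of Ermakov \cite[Theorems 2.2 and 2.3]{er25} is a pointwise bound for moderate deviations which assumes only differentiability in quadratic mean and $u_n$-consistency. Its proof quotes from \cite{er03} an inequality for the errors of tests. That inequality is derived from the Neyman--Pearson lemma and a moderate deviation version of local asymptotic normality.

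Our goal is a simpler proof of this result. \emph{It cannot be proved as stated, because it is false.} In a location family with finite Fisher information, the probabilities in question can equal zero (Theorem~\ref{tc}). We prove the following instead.
\begin{itemize}
\item The bound holds for the estimators of \cite{er25}, in every dimension and for all open sets, under an assumption \textbf{A} on the upper tail of the likelihood ratio (Theorem~\ref{tm}(a)).
\item It holds for every experiment with finite Fisher information under a quantitative consistency assumption \textbf{B} (Theorem~\ref{tm}(b)).
\item Assumption \textbf{A} is necessary (Theorem~\ref{tn}). Thus our proof covers every continuous experiment for which the assertion of \cite{er25} is true and not vacuous.
\end{itemize}
The proof of the bound uses dominated convergence and the inequalities of H\"older and Markov. It needs no optimal tests and no limit theorem for the likelihood ratio.

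Several of the ideas are known. Superefficiency at a point goes back to Hodges (see \cite{le}). For deviations of fixed size, Hayashi \cite{hay} attributes to \cite{ih} the observation that infinite Kullback--Leibler information permits it. He also computes the error rates of the extreme order statistics used in our counterexample. Changing the measure by H\"older's inequality is a standard route to strong converses (see \cite{vj}), and Lemma~\ref{l1} is a version of the local expansion of $f$-divergences \cite[Ch.~7]{pw}. Likelihood ratios are also truncated in \cite{er25}, and their tails are known to govern the comparison of Kullback--Leibler and Hellinger distances \cite{ws,kaji}. Assumption \textbf{A} is a weak form of the condition used in Bahadur's own method. Its necessity, the bound under \textbf{B}, and the failure of the theorem of \cite{er25} appear to be new.

Subsection~\ref{s21} contains the assumptions and Subsection~\ref{s22} the counterexample. The lower bounds are proved in Subsection~\ref{s23}, which depends only on the definitions of Subsection~\ref{s21}. Subsection~\ref{s24} discusses their sharpness, and Section~\ref{s3} proves the necessity of \textbf{A}. The minimax, inhomogeneous, white noise and semiparametric bounds of \cite{er25} are not treated.

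Throughout, $c$ and $C$ are positive constants, $\one(G)$ and $\bar G$ are the indicator and the complement of an event $G$, and $x_+=\max(x,0)$. We write $\Pb,\Eb$ for $\Pb_{\theta_0},\Eb_{\theta_0}$, and $\log0=-\infty$.

\section{Lower bounds for estimation of a parameter}

\subsection{Main assumptions}\label{s21}

Let $\Pb_\theta$ have density $f(x,\theta)$ with respect to a measure $\mu$. Put
\[
L_\tau(x)=f(x,\theta_0+\tau)/f(x,\theta_0)\in[0,\infty],\qquad 0/0=1.
\]
The experiment has \emph{finite Fisher information} at $\theta_0$ if, for some $\phi:S\to\R^d$ with $\Eb|\phi|^2<\infty$,
\begin{equation}\label{dqm}
\Eb\bigl(L_\tau^{1/2}-1-\tau^T\phi\bigr)^2=o(|\tau|^2),\qquad 1-\Eb L_\tau=o(|\tau|^2)\qquad(\tau\to0),
\end{equation}
and $I=4\Eb\phi\phi^T$ is positive definite. This is the usual differentiability in quadratic mean.\footnote{In \cite[(2.1)]{er25} the function $L_\tau^{1/2}-1$ is replaced by zero on $\{L_\tau=0\}$, and the singular term, read literally, is $\Pb(L_\tau=0)$. Lemma~\ref{l1} with $F(x)=(1-2x)_+$ shows that \eqref{dqm} implies $\Pb(L_\tau=0)=o(|\tau|^2)$. So our examples also satisfy that condition as printed.} Denote
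\[
J(\tau)=\tfrac12\tau^TI\tau=2\Eb(\tau^T\phi)^2.
\]

A sequence $u_n>0$ is \emph{admissible} if $u_n\to0$ and $nu_n^2\to\infty$. As in \cite{er25}, an estimator $\hat\theta_n$ is \emph{$u_n$-consistent} if each point of $\Theta$ has a neighbourhood $U$ such that
\[
\sup_{\theta\in U}\Pb_\theta(|\hat\theta_n-\theta|>\delta u_n)\to0\quad\text{for all }\delta>0.
\]
It is \emph{consistent} if $\hat\theta_n\to\theta$ in $\Pb_\theta$-probability for each $\theta$. For open $V\subset\R^d$ we consider the bounds
\begin{align}
\liminf_{n\to\infty}\,(nu_n^2)^{-1}\log\Pb(\hat\theta_n-\theta_0\in u_nV)&\ge-\inf_{\tau\in V}J(\tau),\label{md}\\
\liminf_{u\downarrow0}\,\liminf_{n\to\infty}\,(nu^2)^{-1}\log\Pb(\hat\theta_n-\theta_0\in uV)&\ge-\inf_{\tau\in V}J(\tau).\label{loc}
\end{align}
Assuming only finite Fisher information, Theorem 2.3 of \cite{er25} asserts \eqref{md} for every admissible $u_n$ and every $u_n$-consistent estimator. Theorem 2.2 there is the case $d=1$ with $V=\{|\tau|>1\}$ or $V=(1,\infty)$. Theorem 2.4 there asserts \eqref{loc} for consistent estimators and bounded $V$.

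Our two assumptions concern what is lost when the likelihood ratio is truncated. Put
\[
T_\tau=\min(L_\tau,2),\qquad z_\tau=\bigl(\log(L_\tau/2)\bigr)_+,\qquad m(\tau)=\Eb T_\tau,\qquad \Lambda(\tau)=\Eb_{\theta_0+\tau}z_\tau .
\]

\noindent\textbf{A.} For each $\tau\in\R^d$ there are vectors $\tau_u\to\tau$ such that $\Lambda(u\tau_u)=o(u^2)$ as $u\downarrow0$.

\medskip
\noindent\textbf{B.} For each $\tau\in\R^d$ and $\delta>0$, with $\theta_n=\theta_0+u_n\tau$,
\[
\limsup_{n\to\infty}\,m(u_n\tau)^{-n}\,\Pb_{\theta_n}(|\hat\theta_n-\theta_n|>\delta u_n)<1.
\]

By \eqref{kl} below, \textbf{A} holds whenever the Kullback--Leibler information has the classical expansion $J(\tau)+o(|\tau|^2)$. By \eqref{mom} below, $m(u_n\tau)^n=\exp\{-o(nu_n^2)\}$. Hence \textbf{B} holds if the probabilities in it are eventually at most $\exp\{-cnu_n^2\}$ for some $c=c(\tau,\delta)>0$, however small. If $1-m(u_n\tau)=O(1/n)$ for each $\tau$, then $u_n$-consistency alone implies \textbf{B}.

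\subsection{Superefficiency for moderate deviations}\label{s22}

\begin{theorem}\label{tc}
Let $\Theta=\R$ and let $\Pb_\theta$ have the Lebesgue density
\[
f(x,\theta)=\cos^2\bigl(\pi(x-\theta)/2\bigr)\,\one(|x-\theta|<1).
\]
This experiment has finite Fisher information $I=\pi^2$ at every point. Let $u_n\to0$ and $nu_n^3\to\infty$. Then there are $u_n$-consistent estimators $\hat\theta_n$ and $\theta_n^-$ such that, for all $n$,
\[
\Pb_0(\hat\theta_n\ne0)=0,\qquad \Pb_\theta(\theta_n^->\theta)=0\quad\text{for all }\theta.
\]
\end{theorem}

For $\hat\theta_n$, $\theta_0=0$ and any nonempty open $V$ with $0\notin V$, the left sides of \eqref{md} and \eqref{loc} equal $-\infty$ and the right sides are finite. So Theorems 2.2--2.4 of \cite{er25} are false. For $\theta_n^-$ the one-sided bound fails at every $\theta_0$.

\begin{proof}[Proof of Theorem~\ref{tc}]
The function $r(x)=\cos(\pi x/2)\one(|x|<1)$ is Lipschitz and has compact support. Its difference quotients therefore converge to $r'$ in $\mathbb L_2(\R)$, by dominated convergence. Since $r'=0$ outside $[-1,1]$, both parts of \eqref{dqm} follow, and $I=4\int r'^2\,dx=\pi^2$.

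Put
\[
\theta_n^-=\max_iX_i-1,\qquad\theta_n^+=\min_iX_i+1,\qquad\hat\theta_n=\max\{\theta_n^-,\min(0,\theta_n^+)\}.
\]
With $\Pb_\theta$-probability one, $\theta_n^-\le\theta\le\theta_n^+$ and $\hat\theta_n$ is the point of $[\theta_n^-,\theta_n^+]$ nearest to zero. This gives the two equalities. Since $\sin(\pi s/2)\ge s$ on $[0,1]$, for all $\theta$ and $0<t\le1$ we have
\begin{equation}\label{edge}
\Pb_\theta(\theta_n^-\le\theta-t)=\Pb_\theta(\theta_n^+\ge\theta+t)=\Bigl(1-\int_0^t\sin^2(\pi s/2)\,ds\Bigr)^n\le e^{-nt^3/3}.
\end{equation}
Taking $t=\delta u_n$, we see that both estimators are $u_n$-consistent.
\end{proof}

The error in \cite{er25} lies in the testing inequality, in the form quoted there as (2.3). For tests of $\theta_0$ against $\theta_0+v_n$ with error probabilities $\alpha_n,\beta_n<c<1$, it reads
\begin{equation}\label{test}
\limsup_{n\to\infty}\,(nv_n^2I)^{-1/2}\bigl(|2\log\alpha_n|^{1/2}+|2\log\beta_n|^{1/2}\bigr)\le1.
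\end{equation}
In our example, take $v_n=2u_n$ and reject $\theta_0=0$ when $\max_iX_i>1$. Then $\alpha_n=0$, and $\beta_n\to0$ by \eqref{edge}, so \eqref{test} fails. Condition \eqref{dqm} allows an observation with a very large likelihood ratio to have probability $o(u_n^2)$ under the alternative. When $nu_n^2\to\infty$, the sample may still contain such an observation with probability tending to one.

\subsection{Bahadur efficiency for moderate deviations. The corrected bounds}\label{s23}

\begin{theorem}\label{tm}
Let the experiment have finite Fisher information at $\theta_0\in\Theta\subset\R^d$, and let $u_n$ be admissible. Suppose that either
\begin{itemize}
\item[\rm(a)] \textbf{A} holds and $\hat\theta_n$ is $u_n$-consistent, or
\item[\rm(b)] $\hat\theta_n$ satisfies \textbf{B}.
\end{itemize}
Then \eqref{md} holds for every open set $V\subset\R^d$.
\end{theorem}

\begin{theorem}\label{tl}
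Let the experiment have finite Fisher information at $\theta_0$, and let \textbf{A} hold. Then \eqref{loc} holds for every consistent estimator and every open set $V\subset\R^d$.
\end{theorem}

Condition \eqref{dqm} enters the proofs only through the following lemma.

\begin{lemma}\label{l1}
Assume \eqref{dqm}. Let $F$ be continuous on $[0,\infty)$ and twice continuously differentiable near $1$, and let $F(x)=O(x)$ as $x\to\infty$. Then
\[
\Eb F(L_\tau)=F(1)+F''(1)J(\tau)+o(|\tau|^2)\qquad(\tau\to0).
\]
\end{lemma}

\begin{proof}
Write $F(x)=F(1)+F'(1)(x-1)+(\sqrt x-1)^2\kappa(x)$. The function $\kappa$ is bounded and continuous, with $\kappa(1)=2F''(1)$. By \eqref{dqm} and the Cauchy--Schwarz inequality, both $\Eb(L_\tau-1)$ and $\Eb|(L_\tau^{1/2}-1)^2-(\tau^T\phi)^2|$ are $o(|\tau|^2)$. Hence
\[
\Eb F(L_\tau)=F(1)+\Eb\bigl[(\tau^T\phi)^2\kappa(L_\tau)\bigr]+o(|\tau|^2).
\]
Since $L_\tau\to1$ in probability, dominated convergence gives $\Eb[|\phi|^2|\kappa(L_\tau)-\kappa(1)|]\to0$. So $\kappa(L_\tau)$ may be replaced by $2F''(1)$.
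\end{proof}

\begin{proof}[Proof of Theorem~\ref{tm}]
For fixed $p\ge1$, the lemma with $F(x)=\min(x,2)^p$ gives
\begin{equation}\label{mom}
\Eb T_\sigma^p=1+p(p-1)J(\sigma)+o(|\sigma|^2)\qquad(\sigma\to0).
\end{equation}
For a vector $\sigma$ and an event $G$, put $Z_n=\sum_{i=1}^nz_\sigma(X_i)$, $\beta=\Pb_{\theta_0+\sigma}(\bar G)$ and
\[
M=\Eb\Bigl[\one(G)\prod_{i=1}^nT_\sigma(X_i)\Bigr]=\Eb_{\theta_0+\sigma}\bigl[\one(G)e^{-Z_n}\bigr].
\]
The two expressions agree because $T_\sigma f(\cdot,\theta_0)=e^{-z_\sigma}f(\cdot,\theta_0+\sigma)$. H\"older's inequality, applied to the first one, gives
\begin{equation}\label{hol}
M^p\le\Pb(G)^{p-1}\,(\Eb T_\sigma^p)^n,\qquad p>1.
\end{equation}
Under $\Pb_{\theta_0+\sigma}$, Markov's inequality shows that $Z_n\le2n\Lambda(\sigma)$ with probability at least $1/2$. Also, $e^{-Z_n}$ is at most $1$ and has mean $m(\sigma)^n$. So the second expression gives
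\begin{equation}\label{low}
M\ge e^{-2n\Lambda(\sigma)}\bigl(\tfrac12-\beta\bigr)\qquad\text{and}\qquad M\ge m(\sigma)^n-\beta .
\end{equation}

Fix $\tau\in V$ and take $G=\{\hat\theta_n-\theta_0\in u_nV\}$. Take $\sigma=u_n\tau_{u_n}$ in case (a) and $\sigma=u_n\tau$ in case (b). As $V$ is open, there is $\delta>0$ such that $\bar G\subset\{|\hat\theta_n-\theta_0-\sigma|>\delta u_n\}$ for large $n$.

In case (a) we have $\beta\to0$ and $\Lambda(\sigma)=o(u_n^2)$. In case (b) we have $\beta\le(1-c)m(\sigma)^n$ for large $n$, and $m(\sigma)=1-o(u_n^2)$ by \eqref{mom} with $p=1$. In both cases \eqref{low} yields $M\ge\exp\{-o(nu_n^2)\}$. By \eqref{hol} and \eqref{mom},
\[
\liminf_{n\to\infty}\,(nu_n^2)^{-1}\log\Pb(G)\ge-pJ(\tau).
\]
Let $p\downarrow1$ and take the supremum over $\tau\in V$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{tl}]
Fix $\tau\in V$, and let $u$ be so small that $\tau_u\in V$. Take $G=\{\hat\theta_n-\theta_0\in uV\}$ and $\sigma=u\tau_u$. Consistency gives $\beta\to0$ as $n\to\infty$. By \eqref{hol} and \eqref{low},
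\[
(p-1)\liminf_{n\to\infty}n^{-1}\log\Pb(G)\ge-2p\Lambda(\sigma)-\log\Eb T_\sigma^p=-p(p-1)J(\tau)u^2+o(u^2).
\]
Divide by $(p-1)u^2$, let $u\downarrow0$ and then $p\downarrow1$, and take the supremum over $\tau\in V$.
\end{proof}

\subsection{Sharpness of the assumptions}\label{s24}

\begin{remark}[No admissible sequence is exempt, and the constant in \textbf{B} is sharp]
Let $u_n$ be any admissible sequence and put $a_n=nu_n^2$. On $\Theta=(-1,1)$ define $w(0)=0$ and
\[
w(\theta)=\theta^2\sup\bigl\{\min(1,a_n^{-1/2}):u_n^2\le|\theta|\bigr\},\qquad\theta\neq0.
\]
Then $w(\theta)=o(\theta^2)$. For $\delta>0$ and large $n$ we have $nw(\theta)\ge\delta^2a_n^{1/2}$ whenever $|\theta|>\delta u_n$.

Let $X=(Y,\xi)$, where $Y\in\{-1,1\}$ and $\xi\in\{0,1\}$ are independent with means $\theta$ and $w(\theta)$. At $\theta_0=0$ we have $L_\theta=(1+\theta Y)(1-w(\theta))$ $\Pb$-almost surely. So \eqref{dqm} holds with $I=1$, and $m(\theta)=1-w(\theta)$.

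Let $\hat\theta_n=n^{-1}\sum_iY_i$ if some $\xi_i=1$, and $\hat\theta_n=0$ otherwise. By Hoeffding's inequality,
\[
\Pb_\theta(|\hat\theta_n-\theta|>\delta u_n)\le2e^{-\delta^2a_n/2}+m(\theta)^n\,\one(|\theta|>\delta u_n).
\]
Thus $\hat\theta_n$ is $u_n$-consistent. Since $m(u_n\tau)^n=e^{-o(a_n)}$, the upper limit in \textbf{B} is at most $1$. Yet $\Pb_0(\hat\theta_n\ne0)=0$, so \eqref{md} fails. Hence ``$<1$'' in \textbf{B} cannot be weakened to ``$\le1$''.
\end{remark}

\begin{remark}[Positive smooth densities do not suffice]
For $|\theta|<1/2$ let $\Pb_\theta=(1-\theta^4)N(\theta,1)+\theta^4Q$, where $Q$ is the standard Cauchy law. The squared Hellinger distance between $\Pb_\theta$ and $N(\theta,1)$ is at most $2\theta^4$. So \eqref{dqm} holds at $\theta_0=0$ with $I=1$.

With $\Phi$ the standard normal distribution function, $\Pb_\theta(X_1>0)=\frac12+(1-\theta^4)(\Phi(\theta)-\frac12)$. The derivative of this function exceeds $1/5$ on $[-\frac12,\frac12]$. Let $\tilde\theta_n$ be the point of this interval at which the function is closest to the fraction of positive observations. By Chebyshev's inequality, $\tilde\theta_n$ is $u_n$-consistent for $u_n=n^{-1/9}$.

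Put $\hat\theta_n=\tilde\theta_n\one(\max_i|X_i|>\sqrt n)$. If $|\theta|\le\delta u_n$, the value $0$ is within $\delta u_n$ of $\theta$. If $|\theta|>\delta u_n$, the indicator vanishes with probability at most $\exp\{-c\delta^4u_n^4\sqrt n\}\to0$. Hence $\hat\theta_n$ is $u_n$-consistent. But $\Pb_0(\hat\theta_n\ne0)\le2ne^{-n/2}$, so \eqref{md} fails.
\end{remark}

\begin{remark}[The threshold in Theorem~\ref{tc}]
Consider the location family of Theorem~\ref{tc}, with $\theta_0=0$. Since $r$ is Lipschitz, $f(x,\tau)>2f(x,0)$ implies $0<r(x-\tau)\le C|\tau|$. These $x$ form a set of length $O(|\tau|)$. Therefore
\[
1-m(\tau)=\int\bigl(f(x,\tau)-2f(x,0)\bigr)_+\,dx=O(|\tau|^3).
\]
If $nu_n^3=O(1)$, then $u_n$-consistency implies \textbf{B}. So in this family the assertion of \cite{er25} is true for $nu_n^3=O(1)$ and false for $nu_n^3\to\infty$.
\end{remark}

\begin{remark}[The proof applies whenever \eqref{test} is valid]
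Fix an admissible $u_n$ and $\tau\ne0$. Take $\sigma=u_n\tau$, $\theta_n=\theta_0+\sigma$ and $a_n=nu_n^2$. As in \eqref{low}, we have $M\ge e^{-\varepsilon a_n}(\Pb_{\theta_n}(Z_n\le\varepsilon a_n)-\beta)$. So in the proof of Theorem~\ref{tm}(a) the assumption \textbf{A} at $\tau$ may be replaced by
\begin{equation}\label{weak}
\liminf_{n\to\infty}\Pb_{\theta_n}(Z_n\le\varepsilon a_n)>0\quad\text{for all }\varepsilon>0.
\end{equation}
Inequality \eqref{test} for the pair $\theta_0,\theta_n$, with $nv_n^2I$ read as $2J(\tau)a_n$, implies \eqref{weak}. Indeed, suppose that $\Pb_{\theta_n}(Z_n\le\varepsilon a_n)\to0$ along a subsequence. Choose $s\in(0,1)$ with $sJ(\tau)<\varepsilon/2$. Lemma~\ref{l1} with $F(x)=x\min(x,2)^{-s}$, together with the second part of \eqref{dqm}, gives
\[
\Eb_{\theta_n}T_\sigma^{-s}=1-s(1-s)J(\tau)u_n^2+o(u_n^2).
\]
By Markov's inequality,
\[
\Pb_{\theta_n}\Bigl(\sum_i\log T_\sigma(X_i)\le(J(\tau)-\varepsilon/2)a_n\Bigr)\le\exp\bigl\{sa_n(sJ(\tau)-\varepsilon/2+o(1))\bigr\}\to0.
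\]
Reject $\theta_0$ when $\sum_i\log L_\sigma(X_i)>(J(\tau)+\varepsilon/2)a_n$. Since $\log L_\sigma=\log T_\sigma+z_\sigma$, this test has $\beta_n\to0$ along the subsequence. By Markov's inequality it has $\alpha_n\le\exp\{-(J(\tau)+\varepsilon/2)a_n\}$. This contradicts \eqref{test}.
\end{remark}

\section{A necessary and sufficient condition for the moderate deviation and local Bahadur bounds}\label{s3}

We call the experiment \emph{continuous} if $\theta\mapsto\Eb_\theta h(X_1)$ is continuous for every bounded measurable $h$. This holds, for instance, if the Fisher information is finite at every point of $\Theta$.

\begin{theorem}\label{tn}
Let the experiment be continuous and have finite Fisher information at $\theta_0$. Suppose that a $w_n$-consistent estimator $\tilde\theta_n$ exists for some admissible $w_n$. Then the following are equivalent.
\begin{itemize}
\item[\it i.] Assumption \textbf{A} holds.
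\item[\it ii.] The bound \eqref{md} holds for all admissible $u_n$, all $u_n$-consistent estimators and all open $V$.
\item[\it iii.] The bound \eqref{loc} holds for all consistent estimators and all bounded open $V$.
\end{itemize}
\end{theorem}

If no such $\tilde\theta_n$ exists, statement \textit{ii} is vacuous. The proof combines Hodges' construction with tests of Chernoff--Stein type, made uniform by a standard compactness argument.

\begin{proof}[Proof of Theorem~\ref{tn}]
By Theorems~\ref{tm} and \ref{tl}, \textit{i} implies \textit{ii} and \textit{iii}. Suppose that \textbf{A} fails at $\tau$. We construct one estimator which violates both bounds.

Let $K(\sigma)=\Eb_{\theta_0+\sigma}\log L_\sigma\in[0,\infty]$ be the Kullback--Leibler information. Lemma~\ref{l1} with $F(x)=x\log\min(x,2)$ gives
\begin{equation}\label{kl}
K(\sigma)=\Eb F(L_\sigma)+(1-\Eb L_\sigma)\log2+\Lambda(\sigma)=J(\sigma)+\Lambda(\sigma)+o(|\sigma|^2).
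\end{equation}

Since \textbf{A} fails at $\tau$, the quantity
\[
\inf\bigl\{|\sigma-\tau|+u^{-2}\Lambda(u\sigma):\theta_0+u\sigma\in\Theta\bigr\}
\]
does not tend to zero as $u\downarrow0$. So for some $\varepsilon>0$ it is at least $4\varepsilon$ along a sequence $u=v_k\downarrow0$. Taking $\sigma=0$ shows that $|\tau|\ge4\varepsilon$. Choose $0<\delta\le\varepsilon/2$ such that $J(\sigma)\ge J(\tau)-\varepsilon$ for $|\sigma-\tau|\le2\delta$, and put
\[
V=\{\sigma:|\sigma-\tau|<\delta\},\qquad\Gamma_k=\{\theta_0+v_k\sigma:|\sigma-\tau|\le2\delta\},\qquad t_k=(J(\tau)+\varepsilon)v_k^2.
\]
Then $0\notin V$. Discarding finitely many $k$, we have $\Gamma_k\subset\Theta$, and $\Lambda(\theta-\theta_0)\ge3\varepsilon v_k^2$ for $\theta\in\Gamma_k$. By \eqref{kl}, after discarding finitely many more,
\[
K(\theta-\theta_0)>t_k\quad\text{for all }\theta\in\Gamma_k.
\]

We next construct tests of $\theta_0$ against $\Gamma_k$. For $\theta\in\Gamma_k$ and $b>0$ define the bounded function
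\[
h=\max\{-b,\min(b,\log L_{\theta-\theta_0})\}-e^{-b}.
\]
Then $\Eb e^h\le(1+e^{-b})\exp\{-e^{-b}\}\le1$. The negative part of $\log L_{\theta-\theta_0}$ is $\Pb_\theta$-integrable, so $\Eb_\theta h\to K(\theta-\theta_0)>t_k$ as $b\to\infty$.

By continuity of the experiment and compactness of $\Gamma_k$, there are finitely many such functions $h_1,\ldots,h_{N_k}$ with $\min_{\theta\in\Gamma_k}\max_j\Eb_\theta h_j>t_k$. Put
\[
D_{nk}=\Bigl\{\max_j\sum_{i=1}^nh_j(X_i)>nt_k\Bigr\}.
\]
The inequalities of Markov and Chebyshev give, for each $k$,
\begin{equation}\label{tests}
\Pb(D_{nk})\le N_ke^{-nt_k},\qquad\beta_{nk}:=\sup_{\theta\in\Gamma_k}\Pb_\theta(\bar D_{nk})\to0\quad(n\to\infty).
\end{equation}

Choose $n_1<n_2<\cdots$ such that, for all $n\ge n_k$,
\[
w_n\le v_k,\qquad nv_k^2\ge k(1+\log N_k),\qquad\sum_{l\le k}\beta_{nl}\le1/k.
\]
For $n_k\le n<n_{k+1}$ put $u_n=v_k$ and
\[
R_n=\bigcup_{l\le k}\bigl(\{\tilde\theta_n-\theta_0\in v_lV\}\cap\bar D_{nl}\bigr).
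\]
Let $\hat\theta_n=\theta_0$ on $R_n$ and $\hat\theta_n=\tilde\theta_n$ otherwise. The sequence $u_n$ is admissible, and $\tilde\theta_n$ is $u_n$-consistent because $u_n\ge w_n$.

If $l\le k$ and $\theta\notin\Gamma_l$, then $\tilde\theta_n-\theta_0\in v_lV$ implies $|\tilde\theta_n-\theta|>\delta v_l\ge\delta u_n$. If $\theta\in\Gamma_l$, then $\Pb_\theta(\bar D_{nl})\le\beta_{nl}$. Hence, for all $\theta\in\Theta$,
\[
\Pb_\theta(R_n)\le\Pb_\theta(|\tilde\theta_n-\theta|>\delta u_n)+1/k.
\]
So $\hat\theta_n$ is $u_n$-consistent, and in particular consistent.

Finally, let $k$ be arbitrary and $n\ge n_k$. Since $0\notin V$, the event $\hat\theta_n-\theta_0\in v_kV$ excludes $R_n$, and therefore implies $D_{nk}$. By \eqref{tests},
\[
(nv_k^2)^{-1}\log\Pb(\hat\theta_n-\theta_0\in v_kV)\le-J(\tau)-\varepsilon+1/k\qquad\text{for all }n\ge n_k.
\]
As $\inf_VJ\le J(\tau)$, both \eqref{md} and \eqref{loc} fail.
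\end{proof}

\end{document}
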